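# A Short Regret Analysis of the Transferable Contextual Bandit, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferable contextual bandit (TCB) of Liu et al. (2018) recommends items in a new domain by learning a reward parameter and a translation into an older domain. Its regret theorem asserts a determinant bound and a closed-form bound of order $\sqrt N\log N$. The theorem cannot be proved as printed: we give instances that satisfy its assumptions and violate each bound. We then give a short, self-contained proof of the closed-form bound, with the original radii and constants, under either of two repairs. The first uses the oracle of the original analysis in the index as well as in the estimators. The second leaves the index unchanged and requires the source data to cover every direction. The same proof yields a corrected determinant bound.

## Introduction

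A newly launched recommendation system has little feedback of its own, but it can often borrow observations from an established one. TCB (Liu et al. 2018) does so by modeling the expected reward of a target context $x$ as $x^TU_*\theta_*$. The matrix $U_*$ translates between the two feature spaces, and $\theta_*$ is the source reward parameter. The policy estimates both and adds one exploration bonus for each.

The main theorem of Liu et al. concerns an idealized TCB in which each parameter is estimated while an oracle supplies the other. This yields two ridge regressions, but it leaves two difficulties. First, the index multiplies the two estimates and evaluates each bonus at the estimate of the other parameter. Such an index need not be optimistic. Second, one determinant ratio in the theorem has a denominator that grows with the data, and the ratio is too small to bound the regret.

Once these points are repaired, the proof is short. One Gaussian integral gives the confidence sets of both parameters and leaves a small margin below the original radii. One scalar inequality converts that margin into the original constant 2.

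We make three contributions: 1) a short proof of the closed-form bound and a corrected determinant bound for an index that uses the oracle throughout, with no coverage condition; 2) a perturbation argument that extends both bounds to the unchanged TCB index when the source is informative; 3) counterexamples showing that the printed statement needs repair.

## Related Work

The closest work is Liu et al. (2018). Their Lemma 1 bounds the noise in pieces, using four determinant ratios. We treat all the noise of an estimator at once and write a single argument for both estimators. We have not seen the supplement containing their proofs, so our comparisons refer to their published statements. Their guarantee is quoted in later work (Bilaj, Dhouib, and Maghsudi 2022), but we know of no other proof or correction. An index with two plug-in bonuses appears earlier in hLinUCB (Wang, Wu, and Wang 2016).

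Our tools are standard. The Gaussian integral is the method of mixtures (de la Peña, Klass, and Lai 2004), in the form used by Abbasi-Yadkori, Pál, and Szepesvári (2011). Combining optimism with a telescoping determinant follows that paper and Dani, Hayes, and Kakade (2008). We prove the versions we need. The geometrically growing contexts in our third counterexample come from Li, Wang, and Zhou (2019, Lemma 11).

Linear bandits with offline data are also related. Chandak et al. (2026) assume a fixed offline design and measure coverage by its eigenvalues, as we do. Their model has no translation to learn.

## Methods

We recall the estimators and the index, and then state our results. All proofs of the upper bounds are in the Supplementary Material below.

We write $N$ for the number of target steps and put $\ell=\log(1+N)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We set $\|v\|_M^2=v^TMv$, and $\|D\|_M=\|\mathrm{vec}\,D\|_M$ for a matrix $D$. Recall that $(v\otimes x)^T\mathrm{vec}\,D=x^TDv$.

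### Exploitation in TCB

The source data consist of a matrix $Z$, whose rows are contexts in $\mathbb R^{d_s}$, and rewards $r^s=Z\theta_*+\epsilon^s$. At step $i$ the agent chooses $x_i\in\mathbb R^{d_t}$ from a set of candidates. It observes a reward $r_i$ and one corresponding source context $z_i$, where

$$
r_i=\mu(x_i)+\epsilon_i,\qquad z_i=U_*^Tx_i+\eta_i,\qquad \mu(x)=x^TU_*\theta_* .
$$

The correspondence has weight $s_i\in[s,1]$, with $s>0$. Binary correspondence data have $s=1$.

All contexts have norm at most one, $\|U_*\|\le c_U$, and $\|\theta_*\|\le c_\theta$. We take $c_U,c_\theta\le1$, the normalization that Liu et al. adopt to match their Lemma 1. Larger norms are treated in a remark after the proofs.

Liu et al. give the sub-Gaussian parameters of the noise but not its joint law. We read their model as follows. The design $Z$ is fixed, and the entries of $\epsilon^s$ are independent with $\mathbb E e^{2a\epsilon^s_j}\le e^{a^2}$. Given the past, which includes the source data, $x_i$ and $s_i$, the noises $\epsilon_i$ and $\eta_i$ are independent and satisfy

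$$
\mathbb E e^{2a\epsilon_i}\le e^{a^2},\qquad \mathbb E e^{2v^T\eta_i}\le e^{c_\eta^2\|v\|^2}\qquad\text{for all }a,v. \tag{1}
$$

Fix $\beta,\gamma>0$. After $n$ steps, the estimators of the original analysis (their Eq. 11) are

$$
\begin{aligned}
\hat\theta_n&=\arg\min_\theta\ \beta\|r^s-Z\theta\|^2+\sum_{i\le n}(r_i-x_i^TU_*\theta)^2+\|\theta\|^2,\\
\hat U_n&=\arg\min_U\ \sum_{i\le n}\Big[(r_i-x_i^TU\theta_*)^2+\gamma s_i\|U^Tx_i-z_i\|^2\Big]+\|U\|^2 .
\end{aligned} \tag{2}
$$

Put $G_n=\sum_{i\le n}x_ix_i^T$, $H_n=\sum_{i\le n}s_ix_ix_i^T$ and $B_n=I+\gamma H_n$. Define

$$
C_n(U)=I+\beta Z^TZ+U^TG_nU,\qquad A_n(\theta)=\theta\theta^T\otimes G_n+I\otimes B_n .
$$

The design matrices of the two problems in Eq. 2 are $C_n=C_n(U_*)$ and $A_n=A_n(\theta_*)$. In particular, $C_0=I+\beta Z^TZ$.

### Exploration in TCB

Fix $\delta\in(0,1)$ and let $L=\log((1+N)/\delta)$. We use the closed-form radii of Liu et al.:

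$$
\alpha_\theta=c_\theta+(1+c_\theta c_\eta+\beta)\sqrt{d_sL},\qquad
\alpha_U=c_U+(1+c_\theta c_\eta+\gamma c_\eta)\sqrt{d_sd_tL}.
$$

At step $n+1$, TCB pulls a candidate that maximizes

$$
x^T\hat U_n\hat\theta_n+\alpha_\theta\|\hat U_n^Tx\|_{C_n(\hat U_n)^{-1}}+\alpha_U\|\hat\theta_n\otimes x\|_{A_n(\hat\theta_n)^{-1}} . \tag{3}
$$

The original analysis does not say whether the oracle also enters the bonuses. To cover every reading, we use the term **TCB index** for Eq. 3 and for each version of it in which some estimates in the bonuses are replaced by true values.

For the first repair, define

$$
p_n(x)=\|U_*^Tx\|_{C_n^{-1}},\qquad q_n(x)=\|\theta_*\otimes x\|_{A_n^{-1}},\qquad b_n=\alpha_\theta p_n+\alpha_Uq_n .
$$

An **oracle index** adds $b_n$ to the reward predicted by one of the regressions in Eq. 2. It is therefore either $x^TU_*\hat\theta_n+b_n(x)$ or $x^T\hat U_n\theta_*+b_n(x)$.

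We use Eq. 2 also at $n=0$. Initializing both estimates at zero, as the original algorithm does, makes the first pull arbitrary and adds at most 2 to our bounds.

### Regret Analysis

Lemma 1 shows that the radii are valid with a margin.

**Lemma 1.** *Let $N\ge63$. With probability at least $1-\delta$, for all $0\le n\le N$,*

$$
\|\hat\theta_n-\theta_*\|_{C_n}^2\le\alpha_\theta^2-\tfrac43,\qquad
\|\hat U_n-U_*\|_{A_n}^2\le\alpha_U^2-\tfrac43 .
$$

Let $x_n^*$ be a best candidate at step $n$. The regret is $R(N)=\sum_{n=1}^N(\mu(x_n^*)-\mu(x_n))$. Theorem 1 of Liu et al. asserts that, with probability $1-\delta$,

$$
R(N)\le2\alpha_U\sqrt{N\log\frac{\det A_N}{\det(I\otimes B_N)}}+2\alpha_\theta\sqrt{N\log\frac{\det C_N}{\det C_0}}, \tag{4}
$$

and hence that

$$
R(N)\le2\alpha_U\sqrt{Nd_t\log(1+N)}+2\alpha_\theta\sqrt{Nd_s\log(1+N)} . \tag{5}
$$

The next section refutes both assertions. We prove the following in their place.

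**Theorem 1.** *Let $\alpha=\max(\alpha_\theta,\alpha_U)$. Suppose that one of the following holds.*

*(a) The agent maximizes an oracle index.*

*(b) The agent maximizes a TCB index, $\theta_*\ne0$, and*

$$
\lambda_{\min}(C_0)\ge900\,\alpha^6\Big(\frac1{\|\theta_*\|^2}+\frac1{\gamma s}\Big). \tag{6}
$$

*If $d_s\ge2$, the factor $900\alpha^6$ may be replaced by $2500\alpha^2$.*

*Then, for every $N\ge1$, Eq. 5 holds with probability at least $1-\delta$. If $N\ge63$, the same event gives the sharper bound*

$$
R(N)\le2\alpha_U\sqrt{N\log\det(I+\|\theta_*\|^2G_N)}+2\alpha_\theta\sqrt{N\log\frac{\det C_N}{\det C_0}} . \tag{7}
$$

Eq. 7 is Eq. 4 with its first determinant ratio evaluated at $\gamma=0$. The second term is unchanged, so the benefit of transfer survives: its logarithm is at most $d_s\log(1+N/\lambda_{\min}(C_0))$. For $d_s\ge2$ and fixed $\|\theta_*\|,\beta,\gamma,s,c_\eta$, case (b) asks for source coverage of order $d_sd_tL$.

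## Counterexamples

All three instances have $c_U=c_\theta=1$, unit weights and exact correspondence ($c_\eta=0$). Every candidate has a corresponding source observation. Rewards are noiseless except where stated.

**Example 1: the plug-in bonuses can vanish at the best arm.** Take any $\beta,\gamma>0$. Let $d_s=d_t=2$, $U_*=I/2$ and $\theta_*=e_2$. The source contexts are $e_1/2$ and $e_2/2$. The second source reward has noise $\pm1/2$ with equal probabilities, so both source rewards are zero with probability $1/2$. Work on this event. The first step offers only $e_1$, and later steps offer $\{e_1,e_2\}$.

After $n\ge1$ pulls of $e_1$, every observed reward is zero. Hence

$$
\hat\theta_n=0,\qquad \hat U_n=\frac{\gamma n}{2(1+\gamma n)}\,e_1e_1^T .
$$

Eq. 3 is then positive at $e_1$ and zero at $e_2$, with either choice of design matrices. The agent never pulls $e_2$, and $R(N)=(N-1)/2$. This contradicts Eq. 5 for $\delta<1/2$ and large $N$. The alternating algorithm of Liu et al., which uses no oracle, produces the same estimates and fails in the same way.

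**Example 2: no TCB index satisfies Eq. 5 unconditionally.** Let $d_t=1$, $d_s=2$, $\beta=1$, $U_*=(1,0)$ and $\theta_*=(1/8,1/4)^T$. The candidates are $\pm1$, and the source contexts are $e_1,-e_1,e_2$. The last source reward has noise $\pm1/2$, so it equals $-1/4$ with probability $1/2$. On this event, whichever arms are pulled,

$$
\hat\theta_n=\Big(\frac{n+2}{8(n+3)},\,-\frac18\Big)^T,\qquad
\lim_{\gamma\to0}\hat U_n=\frac{n\,\theta_*^T}{8(1+n\|\theta_*\|^2)} .
$$

Since $\theta_*^T\hat\theta_n<0$, for each $N$ there is a $\gamma>0$ such that $\hat U_n\hat\theta_n<0$ for all $1\le n\le N$. Every version of the bonuses is even in $x$. The agent therefore pulls $-1$ from the second step on, and $R(N)\ge(N-1)/4$. The right side of Eq. 5 does not depend on $\gamma$, so the bound fails for $\delta<1/2$ and large $N$.

**Example 3: Eq. 4 fails even with an informative source.** Fix $\beta,\gamma,\delta$, and let $N$ be large and even. Take $d_s=1$, $d_t=2$, $\theta_*=1$ and $U_*=e_2$. Put

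$$
k=\frac{\ell}{(1+\gamma)N},\qquad g=\frac{\alpha_U\sqrt k}{5}.
$$

The source contexts are $0$, $g$, and $\lceil N/\beta\rceil$ copies of $1$. Thus $C_0\ge N$, and Eq. 6 holds for large $N$.

The first $N/2$ steps offer only $e_2$. Each later step offers $\{\sqrt{kv}\,e_1,\ ge_2\}$, where $v=1+(1+\gamma)(G_n)_{11}$ is computed from the earlier pulls. Each such step multiplies $v$ by at most $1+\ell/N$. Hence $v\le\sqrt{1+N}$, and all contexts have norm at most one for large $N$.

Throughout, $\hat\theta_n\in[1/2,1]$ and $\hat U_n=u_ne_2$ with $u_n\in[0,1]$. Any TCB or oracle index is therefore at least $\alpha_U\sqrt k/2=5g/2$ at the first candidate. At the second it is at most

$$
g\Big(1+\frac{\alpha_\theta}{\sqrt N}+\alpha_U\sqrt{\frac2{\gamma N}}\Big)\le2g .
$$

The agent always takes the first candidate, whose reward is zero. So

$$
R(N)=\frac{Ng}2=\frac{\alpha_U}{10}\sqrt{\frac{N\ell}{1+\gamma}} .
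$$

The two determinant ratios in Eq. 4 are at most $(1+1/\gamma)^2$ and $2$, with true or estimated parameters. Its right side is thus $O(\alpha_U\sqrt N)$, and the bound fails for large $N$. This instance also shows that the order $\sqrt N\log N$ in Theorem 1 is tight for these policies.

## Conclusions

The printed regret theorem for TCB is false. Its closed-form bound does hold, with the original constants, if the index uses the oracle throughout or if the source data are informative. In both cases the determinant bound holds after one ratio is corrected. Like the original analysis, our upper bounds concern the oracle estimators of Eq. 2. We prove no upper bound for the alternating algorithm, and Example 1 shows that a sublinear one would need a further assumption.

## Supplementary Material

We use two classical facts.

- **Ville's inequality** (Ville 1939). A nonnegative supermartingale with initial mean at most one ever reaches the level $a$ with probability at most $1/a$.
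- **Hoeffding's lemma** (Hoeffding 1963). A centered variable $Y$ lying in an interval of length $m$ satisfies $\mathbb E e^Y\le e^{m^2/8}$.

### Proof of Lemma 1

Given the past, $2v^T\eta_i$ is centered. It lies in an interval of length $4\|v\|$, because $\|z_i\|\le1$. By Hoeffding's lemma, Eq. 1 holds with $c_\eta$ replaced by $\kappa=\min(c_\eta,\sqrt2)$.

The following argument applies to either column of this table.

| | Reward parameter | Translation |
|---|---|---|
| $w,\ c,\ d$ | $\theta_*,\ c_\theta,\ d_s$ | $\mathrm{vec}\,U_*,\ c_U,\ d_sd_t$ |
| $M_n$ | $C_n$ | $A_n$ |
| $\xi_n$ | $\beta Z^T\epsilon^s+\sum_{i\le n}\epsilon_iU_*^Tx_i$ | $\sum_{i\le n}(\epsilon_i\theta_*+\gamma s_i\eta_i)\otimes x_i$ |
| $Q_n$ | $\beta^2Z^TZ+U_*^TG_nU_*$ | $\theta_*\theta_*^T\otimes G_n+\gamma^2\kappa^2I\otimes H_n$ |
| $K$ | $(1+\beta)C_0$ | $(1+\gamma^2\kappa^2)I$ |
| $t$ | $1+\beta$ | $1+\gamma c_\eta$ |

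The normal equations of Eq. 2 read $M_n(\hat w_n-w)=\xi_n-w$. Since $M_n\succeq I$,

$$
\|\hat w_n-w\|_{M_n}\le c+\|\xi_n\|_{M_n^{-1}} .
$$

For $n\le N$ we also have

$$
Q_n\preceq NK,\qquad K+Q_n\preceq t^2M_n . \tag{8}
$$

In the first column, these follow from $Q_n\preceq(\beta+N)C_0$ and $1+2\beta\le t^2$. In the second, they follow from $H_n\preceq G_n\preceq NI$, $\ 1+\gamma^2\kappa^2\le t^2$ and $\gamma\kappa^2\le2\gamma c_\eta\le t^2$.

For each fixed $v$, the process $\exp(2v^T\xi_n-v^TQ_nv)$ is a supermartingale with initial mean at most one. This follows from the noise assumptions and $s_i^2\le s_i$. By Tonelli's theorem, the same holds for its average under the probability density proportional to $e^{-v^TKv}$. Completing the square and using Eq. 8, that average equals

$$
\sqrt{\frac{\det K}{\det(K+Q_n)}}\;\exp\big(\|\xi_n\|^2_{(K+Q_n)^{-1}}\big)
\ \ge\ \exp\Big(\frac{\|\xi_n\|^2_{M_n^{-1}}}{t^2}-\frac{d\ell}2\Big).
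$$

By Ville's inequality, with probability at least $1-\delta/2$, for all $n\le N$,

$$
\|\hat w_n-w\|_{M_n}\le c+t\sqrt{d\ell/2+\log(2/\delta)} . \tag{9}
$$

The corresponding radius is at least $c+t\sqrt{dL}$. For $N\ge63$,

$$
dL-\big(d\ell/2+\log(2/\delta)\big)\ge\ell/2-\log2\ge2\log2>\tfrac43 .
$$

As $t\ge1$, the squared radius exceeds the square of the right side of Eq. 9 by at least $4/3$. A union bound over the two columns completes the proof. ∎

### Proof of Theorem 1

Each step has regret at most 2. The function $2\log(1+N)-\sqrt N$ first increases and then decreases on $[1,\infty)$, and it is positive at $1$ and at $63$. So for $N<63$ we have $R(N)\le2N\le4\ell\sqrt N$. This implies Eq. 5, since both radii are at least $\sqrt\ell$.

Now let $N\ge63$ and work on the event of Lemma 1. For $j\in\{\theta,U\}$, put $\rho_j=(\alpha_j^2-4/3)^{1/2}$ and $\sigma_j=(\alpha_j^2-1)^{1/2}$. By Cauchy–Schwarz,

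$$
|x^TU_*(\hat\theta_n-\theta_*)|\le\rho_\theta p_n(x),\qquad
|x^T(\hat U_n-U_*)\theta_*|\le\rho_Uq_n(x). \tag{10}
$$

The only property of the index $J_n$ that we need is

$$
|J_n-\mu-b_n|\le\sigma_\theta p_n+\sigma_Uq_n . \tag{11}
$$

In case (a), this is immediate from Eq. 10. We verify it for case (b) at the end.

**From Eq. 11 to the regret.** Put $k_j=\alpha_j+\sigma_j$. Eq. 11 gives $0\le J_n-\mu\le k_\theta p_n+k_Uq_n$. The pulled arm maximizes $J_n$, so the regret of step $n+1$ is at most $J_n(x_{n+1})-\mu(x_{n+1})$. It is also at most 2, and hence at most

$$
\min\{2,k_\theta p_n(x_{n+1})\}+\min\{2,k_Uq_n(x_{n+1})\}.
$$

We have $k_j^2+2\le2\alpha_j^2+2\sigma_j^2+2=4\alpha_j^2$. A minimum is at most a weighted mean, so for $u\ge0$,

$$
\min\{4,k_j^2u\}\le\frac{4u+2k_j^2u}{2+u}=(k_j^2+2)\frac{2u}{2+u}\le4\alpha_j^2\log(1+u).
$$

Cauchy–Schwarz over the $N$ steps now gives

$$
R(N)\le2\alpha_U\sqrt{N\sum_{n<N}\log\big(1+q_n(x_{n+1})^2\big)}+2\alpha_\theta\sqrt{N\sum_{n<N}\log\big(1+p_n(x_{n+1})^2\big)} .
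$$

Let $W_n=I+\theta_*\theta_*^T\otimes G_n\preceq A_n$. Both $C_n$ and $W_n$ receive rank-one updates, so

$$
1+p_n(x_{n+1})^2=\frac{\det C_{n+1}}{\det C_n},\qquad
1+q_n(x_{n+1})^2\le\frac{\det W_{n+1}}{\det W_n}.
$$

The sums telescope, and $\det W_N=\det(I+\|\theta_*\|^2G_N)$. This proves Eq. 7. Eq. 5 follows from $I+\|\theta_*\|^2G_N\preceq(1+N)I$ and $C_N\preceq(1+N)C_0$. Case (a) is complete.

**Eq. 11 in case (b).** Drop the subscript $n$, and put

$$
\lambda=\lambda_{\min}(C_0),\qquad h^2=\frac1\lambda\Big(\frac1{\|\theta_*\|^2}+\frac1{\gamma s}\Big),\qquad \omega=h\alpha .
$$

Eq. 6 says that $\omega\le1/(30\alpha^2)$. In particular, $\omega\le1/4$.

Since $B\succeq\gamma sG$, we have $A\preceq(1+\|\theta_*\|^2/(\gamma s))\,I\otimes B$. Hence $\lambda^{-1/2}\|x\|_{B^{-1}}\le h\,q(x)$. Moreover, $\|Dv\|_B\le\lambda^{-1/2}\|D\|_A\|v\|_C$ for every matrix $D$ and vector $v$, because $A\succeq I\otimes B$ and $C\succeq\lambda I$. Together these give

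$$
|x^TDv|\le h\,q(x)\|D\|_A\|v\|_C,\qquad \|Dv\|_G\le h\|D\|_A\|v\|_C . \tag{12}
$$

Let $\Delta=\hat U-U_*$ and $e=\hat\theta-\theta_*$, so that $\|\Delta\|_A\le\alpha_U$ and $\|e\|_C\le\alpha_\theta$. By the first inequality in Eq. 12 and duality, each of

$$
|x^T\Delta e|,\qquad \alpha_\theta\|\Delta^Tx\|_{C^{-1}},\qquad \alpha_U\|e\otimes x\|_{A^{-1}}
$$

is at most $h\alpha_\theta\alpha_Uq(x)\le\omega b(x)$. Thus using the estimated features $\hat U^Tx$ and $\hat\theta\otimes x$ changes the bonus $b$ by at most $2\omega b$.

For the design matrices, note that

$$
\|v\|_{C(U)}^2=\|v\|_{C_0}^2+\|Uv\|_G^2,\qquad \|D\|_{A(\theta)}^2=\|D\|_{I\otimes B}^2+\|D\theta\|_G^2 .
$$

By the triangle inequality and the second inequality in Eq. 12, passing from true to estimated parameters multiplies each norm by a factor in $[1-\omega,1+\omega]$. The dual norms change by factors in $[(1+\omega)^{-1},(1-\omega)^{-1}]$. So the total bonus of any TCB index lies between $\frac{1-2\omega}{1+\omega}b$ and $\frac{1+2\omega}{1-\omega}b$, and is within $4\omega b$ of $b$.

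Finally, $x^T\hat U\hat\theta-\mu(x)=x^TU_*e+x^T\Delta\theta_*+x^T\Delta e$. With Eq. 10, we obtain

$$
|J-\mu-b|\le(\rho_\theta+5\omega\alpha_\theta)\,p+(\rho_U+5\omega\alpha_U)\,q .
$$

This implies Eq. 11, because $5\omega\alpha_j\le1/(6\alpha_j)\le\sigma_j-\rho_j$.

If $d_s\ge2$, then $d\ge2$ in both columns of the table. In that case $d\ell/2+\log(2/\delta)\le\frac7{12}dL$ and $dL\ge8$. Since $c\le1$, Eq. 9 lets us take $\rho_j=\frac56\alpha_j$, while $\sigma_j\ge\frac{14}{15}\alpha_j$. It then suffices that $\omega\le1/50$, which is Eq. 6 with the factor $2500\alpha^2$. ∎

**Remark (larger norms).** Suppose $m=\max(c_U,c_\theta)>1$. Eq. 8 then holds with $m^2N$ in place of $N$, and the margin in Lemma 1 becomes $\ell/2-\log(2m)$. Assume $N$ is large enough that this margin is at least $m^4+1/3$. Under (a), or (b) with the factor $900\alpha^6$, the same proof applies with $\sigma_j^2=\alpha_j^2-m^4$, with $\rho_j^2=\sigma_j^2-1/3$, and with the cap $2m^2$ on the regret of one step. It gives Eq. 7 unchanged, and Eq. 5 with $\log(1+m^2N)$ in place of $\log(1+N)$.
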